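# A Short Convergence Proof for Inexact *Primal* Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PINE-GL algorithm of Mazumder & Agarwal (2011) fits the Graphical Lasso one row/column at a time, spending a single pass of coordinate descent on each row. Their main theorem says that it converges despite this inexactness. We give a short, self-contained proof. The key observation is that the algorithm is exact on smaller blocks: one row update equals $p-1$ exact minimizations of the objective, each over one off-diagonal and one diagonal entry. Compactness and strict convexity then finish the proof, with no proximal surrogate, Lipschitz constant, sufficient-decrease estimate or stationarity equation. The same observation handles arbitrary row orders and gives a linear rate.

**Keywords:** Graphical Lasso, sparse inverse covariance selection, block coordinate descent, convergence analysis

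## 1 Introduction

**Problem Description.** Given a $p\times p$ positive semidefinite matrix $S$ and $\lambda>0$, the Graphical Lasso estimates a precision matrix by solving

$$
\underset{\Theta\succ0}{\text{minimize}}\;\; g(\Theta):=f(\Theta)+\lambda\sum_{i,j}|\theta_{ij}|,
\qquad f(\Theta):=-\log\det\Theta+\operatorname{tr}(S\Theta). \tag{1}
$$

**Context and Background.** Minimizing (1) over one row/column of $\Theta$ reduces to a lasso problem in $p-1$ variables. Mazumder & Agarwal (2011) proposed making just one coordinate pass on this problem before moving to the next row. A row update then costs $O(p^2)$. Their Theorem 1 states that the resulting algorithm, PINE-GL, converges to the solution of (1).

**Motivation.** They identify two obstacles to a classical analysis: the row problems are left unsolved, and different rows share entries of a nonsmooth objective. Their proof replaces the coordinate pass by a proximal gradient step. The coordinate version is described as similar but more technical, and is not written out.

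**Our Approach.** The row lasso is the objective $g$ with the diagonal entry $\theta_{ii}$ already minimized out. Minimizing the lasso over $\theta_{ij}$ therefore minimizes $g$ over the pair $(\theta_{ij},\theta_{ii})$. The algorithm writes $\theta_{ii}$ only at the end of the pass, but it never reads that entry during the pass. We may thus imagine $\theta_{ii}$ being refreshed after every move. Every step is then an exact minimization, and this property is preserved under limits.

**Contributions.** We prove the full theorem, for the coordinate pass that the algorithm actually uses and for every positive definite start. Existence and uniqueness of the solution are proved along the way. The new ingredient is Lemma 1. The limiting argument after it is classical, and is credited in Section 6. The whole proof is in Appendix A. Sections 4 and 5 give further consequences, which the main theorem does not use.

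## 2 Algorithmic Framework

**Notations.** We work in the space of symmetric $p\times p$ matrices and put $g=+\infty$ outside the open cone $S_p^{++}$ of positive definite ones. The matrix $E_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, so $E_{ii}$ has a single one. We take $p\ge2$, since for $p=1$ the first update returns the minimizer $1/(s_{11}+\lambda)$.

The function $f$ is smooth on $S_p^{++}$, and its second derivative in a direction $H\neq0$ is $\|\Theta^{-1/2}H\Theta^{-1/2}\|_F^2>0$. Hence $g$ is continuous and strictly convex on $S_p^{++}$.

**Description of the Algorithm.** Fix $\Theta\succ0$ and a row $i$. Let $A\succ0$ be $\Theta$ with row and column $i$ deleted. Put $s=(s_{ij})_{j\ne i}$ and $c=s_{ii}+\lambda>0$. Write $\Theta(u,t)$ for the matrix with the same block $A$ whose $i$th row/column has off-diagonal part $u=(u_j)_{j\ne i}$ and diagonal entry $t$.

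By Schur complements, $\Theta(u,t)\succ0$ exactly when $t>u'A^{-1}u$. In that case

$$
g(\Theta(u,t))=\text{const}-\log(t-u'A^{-1}u)+ct+2s'u+2\lambda\|u\|_1 .
$$

For every $u$, the best value of $t$ is $d(u):=1/c+u'A^{-1}u$. So, with $C$ independent of $u$,

$$
\min_t g(\Theta(u,t))=g(\Theta(u,d(u)))=q(u)+C, \tag{2}
$$

where $q$ is the row lasso objective

$$
q(u):=c\,u'A^{-1}u+2s'u+2\lambda\|u\|_1 .
$$

> **Algorithm PINE-GL** (Mazumder & Agarwal, 2011). Start from any $\Theta_0\succ0$. For $i=1,\dots,p,1,\dots,p,\dots$:
>
> 1. Set $u=(\theta_{ij})_{j\ne i}$. For each $j\neq i$, in a fixed order, minimize $q$ over $u_j$ with the other coordinates at their latest values.
> 2. Replace $\Theta$ by $\Theta(u,d(u))$.

Each move in Step 1 is a soft-thresholding. The closed form printed in the original paper lacks a minus sign; we use only its definition as a minimizer. The original implementation also maintains $\Theta^{-1}$ to obtain $A^{-1}$ cheaply, which does not affect the iterates.

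### 2.1 An Important Property of PINE-GL

Let $X\succ0$ and let $V$ be a linear space of symmetric matrices. Call $Y$ an **exact step from $X$ along $V$** if

$$
Y-X\in V\qquad\text{and}\qquad g(Y)\le g(Y+H)\quad\text{for all }H\in V. \tag{3}
$$

Taking $H=X-Y$ gives $g(Y)\le g(X)$, and in particular $Y\succ0$.

**Lemma 1.** *The update of row $i$ is the result of $p-1$ successive exact steps, one along each of the planes*

$$V_{ij}:=\operatorname{span}\{E_{ij},E_{ii}\},\qquad j\ne i .$$

The proof is in Appendix A.1.

## 3 Convergence analysis

Besides Lemma 1, we need two elementary facts about the objective.

**Lemma 2.**

*(a) Every sublevel set $\{g\le\tau\}$, $\tau\in\mathbb R$, is a compact subset of $S_p^{++}$, and $g$ has exactly one minimizer $\Theta^\ast$.*

*(b) If $Y\succ0$ and $g(Y)\le g(Y+tE_{ij})$ for all $i,j$ and all real $t$, then $Y=\Theta^\ast$.*

**Theorem 1** (Mazumder & Agarwal, 2011). *Let $S\succeq0$, $\lambda>0$ and $\Theta_0\succ0$. Let $\Theta_k$ be the matrix produced by the $k$th row update of PINE-GL. Then:*

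*(a) $g(\Theta_{k+1})\le g(\Theta_k)$ for every $k$, and $g(\Theta_k)$ tends to the minimum value of (1).*

*(b) Every $\Theta_k$ is positive definite, and $\Theta_k\to\Theta^\ast$, the unique solution of (1).*

*Proof.* Lemma 2 and the theorem are proved in Appendix A. ∎

The iterates at the ends of full sweeps form a subsequence, so the theorem also holds when $k$ counts sweeps.

**Remark 1.** The proof also covers $\lambda=0$ with $S\succ0$. We still have $c>0$, and inequality (4) below holds with the least eigenvalue of $S$ in place of $\lambda$. Positivity of $\lambda$ is used nowhere else.

## 4 Some variants of PINE-GL

Mazumder & Agarwal also consider several passes per row, full minimization of $q$ (PEX-GL), and an initial growing phase (PGR-GL). The growing phase only supplies a positive definite start, so Theorem 1 applies to it. The next result covers the other two variants, together with the proximal step analyzed in their appendix.

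**Theorem 2.** *The conclusions of Theorem 1 hold in each of the following cases.*

*(i) Rows are visited in any order, each infinitely often. Each visit either minimizes $q$ completely or makes a positive number of passes. This number may vary between visits and need not be bounded.*

*(ii) Rows are visited cyclically, and Step 1 is replaced by one proximal gradient step on $q$ with step size $1/L$, where $L=2c\|A^{-1}\|_2$.*

The proof is in Appendix B.1.

## 5 Computational Complexity

A sweep of PINE-GL costs $O(p^3)$ operations. Lemma 1 also lets us bound the number of sweeps. By Lemma 2(a), there are $0<\alpha\le\beta$ such that $\alpha I\preceq X\preceq\beta I$ whenever $g(X)\le g(\Theta_0)$.

**Theorem 3.** *In the setting of Theorem 1, put $M=p(p-1)(\beta/\alpha)^4$. After $n$ sweeps,*

$$
g(\Theta_{np})-g(\Theta^\ast)\le\Big(\frac{M}{M+1}\Big)^{n}\big(g(\Theta_0)-g(\Theta^\ast)\big).
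$$

The proof is in Appendix B.2. We have not tried to optimize $M$.

## 6 Related work

The closest work is the proof of Mazumder & Agarwal (2011). It takes existence and uniqueness from Lu (2010), and a sufficient-decrease inequality for the proximal step from Beck & Teboulle (2009). It then bounds the row Lipschitz constants uniformly and deduces that the increments vanish. Finally, it assembles the limiting row equations into the stationarity equation of (1). With Lemma 1, the surrogate step, its estimates and these equations are all replaced by passing to the limit in (3).

The analysis of *exact* cyclic minimization goes back at least to Warga (1963). Our device of taking a limit of whole sweeps is borrowed from Tseng (2001, Theorem 4.1), and Lemma 2(b) is a convex case of the principle in his Lemma 3.1.

Razaviyayn, Hong & Luo (2013) extend this analysis to overlapping blocks and to steps that minimize a tight upper bound. A proximal step has that form, and our proof of Theorem 2(ii) follows their argument. The PINE-GL row update is not given in that form. After Lemma 1 one could appeal to their framework, but here the direct argument is only a few lines.

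Another standard route is the convergence theorem of Zangwill (1969). One would check continuity of the sweep map and strict descent away from its fixed points, and then identify those fixed points. Our proof never examines that map. Lauga (2026) treats several Graphical Lasso solvers, including a version of the P-GLASSO algorithm of Mazumder & Hastie (2012). That analysis allows nonconvex penalties, and relies on sufficient-decrease estimates and the Kurdyka–Łojasiewicz property.

Some algorithms are designed from the outset around exact updates of small blocks. Speed & Kiiveri (1986) update principal submatrices for the unpenalized likelihood, and Scheinberg & Rish (2009) update single entries for the penalized one. We know of no earlier statement that PINE-GL belongs to this family.

The supplementary proofs also use known devices. The first-exit argument for Theorem 2(i) is familiar from unrestricted products of paracontractions (Elsner, Koltracht & Neumann, 1992). Theorem 3 compares the decrease in a sweep with the residual at its end, in the manner of Luo & Tseng (1992).

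## 7 Conclusion and Remarks

Neither inexactness nor overlap needs special treatment in the analysis of PINE-GL. On the planes $V_{ij}$ the algorithm is exact. The proof requires only that each $E_{ij}$ lie in some plane, so shared entries do no harm.

## A Appendix: Proofs and Technical Details

### A.1 Set up: the two lemmas

**Proof of Lemma 1.** Let $u^0,u^1,\dots,u^{p-1}$ be the successive values of $u$ in Step 1. Put $X_0=\Theta$ and $X_r=\Theta(u^r,d(u^r))$ for $r\ge1$. Then $X_{p-1}$ is the output of Step 2.

Suppose the $r$th move acts on coordinate $j$. Then $X_r-X_{r-1}\in V_{ij}$. Every matrix in $X_r+V_{ij}$ has the form $\Theta(v,t)$, where $v$ differs from $u^r$ at most in coordinate $j$. By (2) and the choice of $u^r$,

$$
g(\Theta(v,t))\;\ge\; q(v)+C\;\ge\; q(u^r)+C\;=\;g(X_r).
$$

So $X_r$ is an exact step from $X_{r-1}$ along $V_{ij}$. ∎

**Proof of Lemma 2.** (a) Let $X\succ0$ have eigenvalues $\sigma_1,\dots,\sigma_p$. Since $\operatorname{tr}(SX)\ge0$ and $\sum_{i,j}|x_{ij}|\ge\operatorname{tr}X$,

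$$
g(X)\ge\sum_{r=1}^p(\lambda\sigma_r-\log\sigma_r). \tag{4}
$$

The function $\lambda\sigma-\log\sigma$ is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. Hence $\{g\le\tau\}$ lies in a set $\{\alpha I\preceq X\preceq\beta I\}$ with $0<\alpha\le\beta$. That set is compact and $g$ is continuous on it, so $\{g\le\tau\}$ is compact. Therefore $g$ attains its minimum, and the minimizer is unique by strict convexity.

(b) Let $H=\sum_{i\le j}h_{ij}E_{ij}$ be any symmetric matrix. As $t\downarrow0$,

$$
g(Y+tH)-g(Y)=\sum_{i\le j}\big[g(Y+th_{ij}E_{ij})-g(Y)\big]+o(t).
$$

Indeed, $f$ satisfies this identity because it is differentiable, and the entrywise penalty satisfies it with no error term. Every bracket is nonnegative. By convexity, the left side is at most $t\,[g(Y+H)-g(Y)]$ for $0<t\le1$. Dividing by $t$ and letting $t\downarrow0$ gives $g(Y+H)\ge g(Y)$. ∎

### A.2 Proof of Theorem 1

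**Part (a).** Put $N=p(p-1)$, and list the planes $V_{ij}$ as $V_1,\dots,V_N$ in the order in which a sweep uses them. By Lemma 1, $\Theta_k=X_{k(p-1)}$ for a sequence $X_0,X_1,\dots$ of exact steps along $V_1,\dots,V_N,V_1,\dots$.

Thus $g(X_n)$ is nonincreasing, and all $X_n$ lie in the set $K=\{g\le g(\Theta_0)\}$, which is compact by Lemma 2(a). Let $\ell=\lim g(X_n)$. Along some subsequence of sweeps,

$$
(X_{nN},X_{nN+1},\dots,X_{nN+N})\longrightarrow(Y_0,Y_1,\dots,Y_N)\in K^{N+1},
$$

and $g(Y_m)=\ell$ for every $m$.

Both conditions in (3) pass to the limit. The first does because $V_m$ is closed. The second does by continuity if $Y_m+H\succ0$, and is trivial otherwise. So $Y_m$ is an exact step from $Y_{m-1}$ along $V_m$.

Since $g(Y_{m-1})=g(Y_m)$, both matrices minimize $g$ on $Y_m+V_m$. Strict convexity gives $Y_{m-1}=Y_m$. Hence all the $Y_m$ equal one matrix $Y$, which cannot be improved along any of the planes. Every $E_{ij}$, diagonal or not, lies in one of them. By Lemma 2(b), $Y=\Theta^\ast$, and so $\ell=g(\Theta^\ast)$.

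**Part (b).** The iterates lie in the compact set $K\subset S_p^{++}$. By part (a), each of their limit points minimizes $g$ and therefore equals $\Theta^\ast$. Hence $\Theta_k\to\Theta^\ast$. ∎

## B Details for the variants and the complexity bound

### B.1 Proof of Theorem 2

Let $R_i=\operatorname{span}\{E_{i1},\dots,E_{ip}\}$. In each case we show that the objective decreases to a limit $\ell$ equal to $g(\Theta^\ast)$. Part (b) then follows as in Appendix A.2.

**Case (i).** The proof of Lemma 1 applies to any number of moves. By (2), full minimization of $q$ is one exact step along $R_i$. So the iterates form a subsequence of a sequence in which $X_n$ is an exact step from $X_{n-1}$ along a space $U_n$. Each $U_n$ is spanned by some of the $E_{ij}$, and each $E_{ij}$ lies in infinitely many $U_n$. As before, $X_n\in K$ and $g(X_n)\downarrow\ell$.

Take a subsequence $X_{n_r}\to Y$. Let $W$ be the span of those $E_{ij}$ for which $g(Y)\le g(Y+tE_{ij})$ for all $t$. The proof of Lemma 2(b), restricted to $H\in W$, shows that $Y$ minimizes $g$ on $Y+W$. It remains to show that $W$ is the whole space.

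Suppose not, and let $m_r>n_r$ be the first index with $U_{m_r}\not\subset W$. Along a further subsequence, $U_{m_r}$ is a fixed space $U$, while $X_{m_r-1}\to Y'$ and $X_{m_r}\to Y''$. All three limits have objective value $\ell$.

Since $X_{m_r-1}-X_{n_r}\in W$, we have $Y'\in Y+W$, so $Y'=Y$ by strict convexity. As in Appendix A.2, $Y''$ is an exact step from $Y'$ along $U$, and $Y''=Y'$. Thus $Y$ cannot be improved along $U$. This gives $U\subset W$, a contradiction.

**Case (ii).** The smooth part of $q$ is quadratic, so the proximal step from $u$ minimizes

$$
q(v)+(v-u)'\big(\tfrac L2I-cA^{-1}\big)(v-u)
$$

over $v$. By (2), the update of row $i$ from $X$ therefore minimizes $g(Z)+Q_{i,X}(Z-X)$ over $Z\in X+R_i$. Here $Q_{i,X}$ is a positive semidefinite quadratic form that depends continuously on $X\succ0$. Comparing with $Z=X$ shows that $g$ does not increase.

Take a subsequential limit $(Y_0,\dots,Y_p)$ of whole sweeps. By continuity, $Y_i$ minimizes the strictly convex function $g(Z)+Q_{i,Y_{i-1}}(Z-Y_{i-1})$ on $Y_{i-1}+R_i$. This function is at least $\ell$ at $Y_i$ and equals $\ell$ at $Y_{i-1}$. So all the $Y_i$ equal one matrix $Y$.

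For $H\in R_i$ and $0<t\le1$, minimality and convexity give

$$
-t^2Q_{i,Y}(H)\le g(Y+tH)-g(Y)\le t\,[g(Y+H)-g(Y)].
$$

Dividing by $t$ and letting $t\downarrow0$ gives $g(Y+H)\ge g(Y)$. By Lemma 2(b), $Y=\Theta^\ast$. ∎

### B.2 Proof of Theorem 3

On the convex set $K$, the second derivative of $f$ in direction $H$ is at least $\beta^{-2}\|H\|_F^2$. Let $X,Y\in K$, and let $\Gamma$ be symmetric with each $\gamma_{ij}$ a subgradient of $|\cdot|$ at $y_{ij}$. Put $G=S-Y^{-1}+\lambda\Gamma$. Then

$$
g(X)\ge g(Y)+\operatorname{tr}\big(G(X-Y)\big)+\frac{\|X-Y\|_F^2}{2\beta^2}. \tag{5}
$$

Let $X_0,\dots,X_N$ be the matrices given by Lemma 1 for one sweep, and put $\delta_m=\|X_m-X_{m-1}\|_F$.

First take $Y=X_m$. By the first-order condition for step $m$, we can choose $\Gamma=\Gamma_m$ so that $G$ vanishes at the entries over which that step minimizes. Applying (5) with $X=X_{m-1}$ and summing gives

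$$
g(X_0)-g(X_N)\ge\frac1{2\beta^2}\sum_{m=1}^N\delta_m^2. \tag{6}
$$

Next take $Y=X_N$. Copy each $\gamma_{ij}$ from $\Gamma_m$, where $m$ is the last step that minimizes over entry $(i,j)$. This choice is valid because the entry has not moved since step $m$. Then $G_{ij}=(X_m^{-1}-X_N^{-1})_{ij}$, so

$$
|G_{ij}|\le\sum_{l=1}^N\big|(X_l^{-1}-X_{l-1}^{-1})_{ij}\big| .
$$

The triangle inequality and the identity $X_l^{-1}-X_{l-1}^{-1}=X_l^{-1}(X_{l-1}-X_l)X_{l-1}^{-1}$ give $\|G\|_F\le\alpha^{-2}\sum_l\delta_l$.

Apply (5) with $X=\Theta^\ast$ and complete the square. By Cauchy–Schwarz and (6),

$$
g(X_N)-g(\Theta^\ast)\le\frac{\beta^2}{2}\|G\|_F^2\le\frac{N\beta^2}{2\alpha^4}\sum_{l=1}^N\delta_l^2\le M\,\big(g(X_0)-g(X_N)\big).
$$

Rearranging shows that each sweep multiplies the optimality gap by at most $M/(M+1)$. ∎
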